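\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\npa}{\mathrm{npa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Separating the hierarchies of quantum bilinear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berta, Fawzi and Scholz introduced a hierarchy of semidefinite programs for
quantum bilinear optimization that has additional constraints compared to the
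Navascu\'es--Pironio--Ac\'in (NPA) hierarchy. We ask how many NPA levels are
needed to replace its first level, and show that no constant number suffices.
We give explicit two-prover games, classical channels and randomness extractors,
described by $N$ variables, for which the first level gives a non-trivial bound
while NPA stays within any fixed $\eps>0$ of the trivial bound up to level
$\Omega(\log N/(\log\log N)^3)$. For our games the first level tends to zero,
and the level lower bound is tight up to a factor $O((\log\log N)^2)$. For
bilinear programs over general polytopes the separation is exponential: we give
programs for which the first level is exact and NPA needs $\Omega(N^{1/24})$
levels to come within a constant factor.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}

Upper bounds on what entanglement can achieve are often obtained from
semidefinite programming (SDP) relaxations. The standard tool is the NPA
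hierarchy~\cite{NPA08,DLTW08,PNA10}, whose level $\ell$ searches for
non-commutative sum-of-squares proofs of degree $2\ell$. Berta, Fawzi and
Scholz (BFS)~\cite{BFS16} proposed a second hierarchy for problems with a
bilinear objective and linear constraints. It replaces the moments
$\mathrm{Tr}[\sigma EE']$ by $\mathrm{Tr}[\sigma^{1/2}E\sigma^{1/2}E']$, which
are non-negative whenever $E,E'\succeq0$. Its first level $\sdp_1$ can therefore
multiply any two constraints, even if they belong to the same party. For games
this is the doubly non-negative relaxation, found independently by Sikora and
Varvitsiotis~\cite{SV17} and going back in the classical setting to Feige and
Lov\'asz~\cite{FL92}.

As an example, take the channel of Prevedel \emph{et al.}~\cite{PLMKR11}. Its
input is a word $z\in\{000,011,101,110\}$ and its output is $(s,z_s)$ for a
uniformly random position $s$. For sending one bit with entanglement assistance,
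BFS found numerically that $\sdp_1\approx0.908$, whereas the first NPA level
only gives the bound one.

Such an example might mean no more than that $\sdp_1$ borrows a few constraints
from the second or third NPA level. BFS prove that their level $2\ell$ is at
least as strong as NPA level $\ell$, and here we consider the opposite
direction. Since NPA converges to the quantum value, it eventually comes within
any given distance of $\sdp_1$ or falls below it. \emph{How many levels does
this take?}

\subsection{Results}

Our first result is that the number of levels is unbounded for games, channel
coding and extractors. Let $N$ be the number of variables of the program and fix
$\eps>0$. For the following families, the bounds in the last column hold for all
$\ell\le c_\eps\log N/(\log\log N)^3$.
\begin{center}
\begin{tabular}{lll}
& $\sdp_1$ & NPA level $\ell$\\ \hline
Reed--Solomon game & $o(1)$ & $\ge1-\eps$\\
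dual BCH channel, one bit sent & $\le\frac{2+\sqrt2}{4}+o(1)$ & $\ge1-\eps$\\
polynomial hashing extractor, $m$ output bits ($m$ fixed) & $o(1)$ & $\ge1-2^{-m}-\eps$
\end{tabular}
\end{center}
For the game we also show that level $O(\log N/\log\log N)$ gives the bound
$o(1)$. The channels generalize the example above. The extractors are almost
two-universal hash families, so the quantum leftover hash lemma for such
families~\cite{TSSR11} has no NPA proof of constant degree. All three lower
bounds come from one construction (Theorem~\ref{thm:agree}).

Our second result is an exponential separation when the constraints describe
general polytopes. We give programs with $\sdp_1$ equal to the classical value
one, and with NPA value $\Omega(N^{1/4}/\ell^6)$ at level $\ell$
(Theorem~\ref{thm:polytope}). We leave open whether polynomially many levels can
be necessary for games, and we prove no upper bound on the level that is valid
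for all programs.

\medskip\noindent\textbf{Earlier work:}
Large gaps between NPA and the quantum value are known, for instance from
$\mathrm{MIP}^{\mathrm{co}}=\mathrm{coRE}$~\cite{Lin25}. Explicit level lower
bounds are obtained in~\cite{HNW19} from Boolean sum-of-squares gaps, but a
Boolean pseudo-distribution of degree four also satisfies the constraints of
$\sdp_1$. Failure of exactness at finite levels is shown
in~\cite{FKM25,Pak26,Cha26}, and every fixed level is shown to violate
information causality in~\cite{CP26}. These results do not exhibit a gap that
$\sdp_1$ closes. Wang~\cite{Wan26} separates NPA from the weaker one-sided
hierarchy. Closest to our question, products of two constraints are known to
help at finite levels of tracial hierarchies~\cite{GLL19}, and to be expensive
for commutative Putinar certificates~\cite{BS23,ZG26}. The lower bounds
in~\cite{BS23,ZG26} concern a fixed polynomial and a vanishing additive error,
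whereas our gaps are constant or growing.

\subsection{Organization of the Paper}

Section~\ref{sec:hier} recalls the two relaxations and states the two
constructions. Section~\ref{sec:app} contains the applications. The
constructions are carried out in Appendices~\ref{app:agree}
and~\ref{app:polytope}.

\section{Separating the Hierarchies}\label{sec:hier}

\subsection{Setup}

A bilinear program maximizes $\sum_{\alpha,\beta}A_{\alpha,\beta}z_\alpha y_\beta$
subject to affine constraints $g(z)\ge0$ for $g\in\mathcal G$ and $k(y)\ge0$ for
$k\in\mathcal K$. An equality counts as two inequalities. We say that the $z$
variables belong to Alice and the $y$ variables to Bob, and we set
$\mathcal F:=\mathcal G\cup\mathcal K\cup\{1\}$. The classical value is $p$. The
quantum value $p^*$ is obtained by substituting self-adjoint operators with
$[z_\alpha,y_\beta]=0$ and evaluating the objective in a state.

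\subsection{The two relaxations}

We use $\sdp_1$ in Gram form. A feasible point is a linear map
$f\mapsto\mathbf v(f)$ from affine functions to a real Euclidean space such that
$\psi:=\mathbf v(1)$ is a unit vector and
\begin{equation}\label{eq:sdp1}
\langle\mathbf v(f),\mathbf v(\hat f)\rangle\ge0\qquad\forall f,\hat f\in\mathcal F.
\end{equation}
The objective is $\sum A_{\alpha,\beta}\langle\mathbf v(z_\alpha),\mathbf v(y_\beta)\rangle$,
and $p\le p^*\le\sdp_1$ by~\cite{BFS16}. An equality constraint $f=0$ forces
$\mathbf v(f)=0$. If vectors $\mathbf v_i$ have non-negative inner products and
sum to $\psi$, then
\begin{equation}\label{eq:povm}
\sum_i\|\mathbf v_i\|^2\le1\qquad\text{and}\qquad\Big\|\sum_i\pm\mathbf v_i\Big\|\le1\quad\text{for all signs}.
\end{equation}

A feasible point of $\npa_\ell$ is a Hermitian linear functional $\Lambda$ on
non-commutative polynomials of degree at most $2\ell$, modulo
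$[z_\alpha,y_\beta]=0$, such that $\Lambda(1)=1$ and
\[
\Lambda(F^*F)\ge0\quad(\deg F\le\ell),\qquad
\Lambda(F^*fF)\ge0\quad(f\in\mathcal F,\ \deg F\le\ell-1).
\]
The objective is $\sum A_{\alpha,\beta}\Lambda(z_\alpha y_\beta)$. Our lower
bounds hold for a stronger relaxation $\npa^+_\ell\le\npa_\ell$. It also
requires $\Lambda(F^*gkF)\ge0$ for $g\in\mathcal G$, $k\in\mathcal K$ and
$\deg F\le\ell-1$. For games and channels it moreover requires all measurements
to be projective.

\subsection{General polytopes}

Let $n$ be a power of two and let $H$ be the symmetric orthogonal Hadamard
matrix, with entries $\pm n^{-1/2}$. Alice has variables
$a_1,\dots,a_n,p_0,\dots,p_n$ and constraints
\begin{equation}\label{eq:polytope}
p_0,\dots,p_n\ge0,\qquad g_i^\pm:=\frac{p_0}{\sqrt n}+p_i\pm a_i\ge0\quad(i\in[n]),
\qquad\bar p:=\sum_{i=0}^np_i\le1.
\end{equation}
Bob has variables $b,p'$ with the same constraints, written using $k_i^\pm$ and
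$\bar p'$. The objective is $a^THb$.

\begin{theorem}\label{thm:polytope}
This program has $p=p^*=\sdp_1=1$, and for all $\ell\ge1$,
\[
\npa^+_\ell\ge\frac{n^{1/4}}{14400\,\ell^6}.
\]
\end{theorem}

\begin{proof}
The point with $a=e_1$, $b=He_1$, $p_1=p_0'=1$ and all other variables zero has
value one. For the upper bound, denote the vectors of a feasible point of
$\sdp_1$ by bold letters. Applying~\eqref{eq:sdp1} to $g_i^+,g_i^-$ gives
$\|\mathbf a_i\|\le\|\mathbf p_0/\sqrt n+\mathbf p_i\|$. The $\mathbf p_i$ have
non-negative inner products, so
\[
\sum_{i=1}^n\|\mathbf a_i\|^2\le\sum_{i=0}^n\|\mathbf p_i\|^2
+\frac2{\sqrt n}\sum_{i=1}^n\langle\mathbf p_0,\mathbf p_i\rangle\le\|\bar{\mathbf p}\|^2\le1,
\]
where the last step uses $\langle\bar{\mathbf p},\psi-\bar{\mathbf p}\rangle\ge0$.
The same holds for Bob, and $\sdp_1\le1$ follows by Cauchy--Schwarz. The NPA
bound is proved in Appendix~\ref{app:polytope}.
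\end{proof}

Thus NPA needs level $\Omega(n^{1/24})$, and a moment matrix of size
$2^{n^{\Omega(1)}}$, to come within a constant factor of $\sdp_1$.

\subsection{Measurements}

The previous example takes advantage of constraints that are not squares. For
projective measurements we use a different mechanism.

A non-empty set $C\subseteq\F_q^n$ has \emph{strength} $t\le n$ if any $t$
coordinates of a uniformly random element of $C$ are uniform and independent.
Given finitely many such sets $C_x$, let $\cA$ be the universal unital
$C^*$-algebra generated by projective measurements $\{P_{x,z}\}_{z\in C_x}$. Let
$\cB$ be the algebra of functions of $b\in\F_q^n$, generated by the indicators
$Q_{s,j}:=1[b_s=j]$. Write $\cA_d$ and $\cB_d$ for the spans of products of at
most $d$ generators. A \emph{level-$\ell$ pseudo-state} is a Hermitian linear
functional $\Lambda$ on $\cA_{2\ell}\otimes\cB_{2\ell}$ with $\Lambda(1)=1$ and
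$\Lambda(F^*F)\ge0$ for all $F\in\cA_\ell\otimes\cB_\ell$.

Suppose that we substitute Hermitian elements of $\cA_1$ for Alice's variables
and of $\cB_1$ for Bob's, so that every constraint becomes a non-negative
multiple of a projection. Then a level-$\ell$ pseudo-state is feasible for
$\npa_\ell^+$, because $F^*gkF$ is a non-negative multiple of $(gkF)^*(gkF)$.

\begin{theorem}\label{thm:agree}
There is an absolute constant $c_0$ with the following property. Let
$0<\eps<1$ and $\ell\ge1$, and let all the sets $C_x\subseteq\F_q^n$ have strength
\[
t\ge c_0\,\eps^{-3}\,\ell\,\ln^2(nq/\eps).
\]
Then there is a level-$\ell$ pseudo-state $\Lambda$ such that for all $x$ and all $s\in[n]$,
\begin{equation}\label{eq:agree}
\sum_{z\in C_x}\Lambda(P_{x,z}\otimes Q_{s,z_s})\ge1-\eps.
\end{equation}
\end{theorem}

In words, NPA believes that Alice can find in every $C_x$ a word that almost
agrees with Bob's string $b$, however far apart the sets $C_x$ are.

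The idea of the proof is as follows. In the Fourier basis $\ell_2(\F_q^n)$,
Bob's characters act by translations. A set of strength $t$ is enough for Alice
to measure $b$ on a Hamming ball of radius $t/2$. This measurement fails to
commute with Bob because the ball has a boundary. We damp the measurement by a
second, soft ball, whose centre is random and is translated along with Bob. A
short word in Alice's operators learns too little about this centre to reach
the hard boundary with more than exponentially small amplitude. The remaining
error is absorbed by adding a small positive functional. The details are in
Appendix~\ref{app:agree}.

\section{Applications}\label{sec:app}

Throughout this section $t\ge2$, and $q=2^r$ is the power of two with
$t^4\le q<2t^4$. We fix $0<\eps<1$ and let $\ell\ge1$ satisfy
\begin{equation}\label{eq:level}
\ell\le c_1\,\eps^3\,t/\ln^2(t/\eps),
\end{equation}
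where $c_1>0$ is an absolute constant, small enough for Theorem~\ref{thm:agree}
to apply with length and alphabet size at most $q$. Each program below has $N$
variables with $\log N=\Theta(t\log t)$. For fixed $\eps$, the right-hand side
of~\eqref{eq:level} is therefore $\Theta(\log N/(\log\log N)^3)$.

\subsection{Two-Prover Games}\label{sec:games}

In the \emph{Reed--Solomon game}, Alice receives $x\in\F_q^t$ and Bob receives
$s\in\F_q$, uniformly and independently. Alice answers with a polynomial $z$ of
degree less than $2t$ whose top $t$ coefficients are $x$. Bob answers with
$j\in\F_q$, and they win if $j=z(s)$. (For $t=1$ this rule defines the game
$\mathrm{CHSH}_q$~\cite{BSh15}.) Let $C_x$ be the set of Alice's possible
answers, identified with their evaluation vectors in $\F_q^q$. It has strength
$t$ by interpolation. Since $z$ determines $x$, we write $P_z$ for $P_{x,z}$.

\begin{theorem}\label{thm:game}
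For $\ell$ as in~\eqref{eq:level}, the Reed--Solomon game satisfies
\[
\sdp_1\le\sqrt2\,t^{-3/2},\qquad\npa_\ell^+\ge1-\eps,\qquad\npa_{4t+1}\le2t^{-1/2}.
\]
\end{theorem}

\begin{proof}
The middle bound is Theorem~\ref{thm:agree}. The first follows from the usual
Cauchy--Schwarz step for projection games (cf.~\cite{DSV15}). Let $\mathbf v_z$
and $\mathbf w_{s,j}$ be the vectors of Alice and Bob, and set
$\mathbf a_{s,j}:=\E_x\sum_{z\in C_x:\,z(s)=j}\mathbf v_z$. The objective is
$\E_s\sum_j\langle\mathbf a_{s,j},\mathbf w_{s,j}\rangle$. By~\eqref{eq:povm} its
square is at most
\[
\E_s\sum_j\|\mathbf a_{s,j}\|^2
=\E_{x,x'}\sum_{z\in C_x,\,z'\in C_{x'}}K(z,z')\langle\mathbf v_z,\mathbf v_{z'}\rangle,
\qquad K(z,z'):=\Pr_s[z(s)=z'(s)].
\]
For each pair $x,x'$ the inner products form a probability distribution, and
$K(z,z')\le(2t-1)/q$ for $z\ne z'$. The sum is thus at most
$q^{-t}+(2t-1)/q\le2t/q\le2t^{-3}$.

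For the last bound put $d=4t$, and let $\Lambda$ be feasible for $\npa_{d+1}$
with value $\omega$. Write $P_z,Q_{s,j}$ for the variables, now without assuming
projectivity or commutation within a party. With $M_z:=\E_sQ_{s,z(s)}$ we have
$\omega=q^{-t}\sum_z\Lambda(P_zM_z)$. The polynomial
$y^{2d}-2d\omega^{2d-1}y+(2d-1)\omega^{2d}$ is non-negative on $\mathbb R$,
hence a sum of squares. Using the constraints $P_z\ge0$ and then $1-P_z\ge0$,
\[
\omega^{2d}\le q^{-t}\sum_z\Lambda(P_zM_z^{2d})\le q^{-t}\sum_z\|M_z^d\|_\Lambda^2,
\qquad\|F\|^2_\Lambda:=\Lambda(F^*F).
\]
The identity $Q-Q^2=Q(1-Q)Q+(1-Q)Q(1-Q)$ gives
$\sum_j\|Q_{s,j}F\|_\Lambda^2\le\|F\|_\Lambda^2$ for $\deg F<d$. Hence the
elements $q^{-d/2}Q_{s_1,j_1}\cdots Q_{s_d,j_d}$ have squared norms summing to at
most one. The $M_z^d$ are obtained from these elements by a coefficient matrix
$T$ with $TT^*=(K(z,z')^d)_{z,z'}$. Since $2t/q\le q^{-1/2}$,
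\[
\sum_z\|M_z^d\|_\Lambda^2\le\|TT^*\|\le1+q^{2t}(2t/q)^{4t}\le2.
\]
It follows that $\omega\le(2q^{-t})^{1/(8t)}\le2t^{-1/2}$.
\end{proof}

\subsection{Noisy Channel Coding}

Let $C\subseteq\F_2^{q-1}$ be the dual BCH code. Its words are
\[
\big(\mathrm{tr}(\alpha_1s+\alpha_2s^3+\dots+\alpha_ts^{2t-1})\big)_{s\in\F_q\setminus\{0\}},
\qquad\alpha_1,\dots,\alpha_t\in\F_q .
\]
It has strength $2t$, and by the Carlitz--Uchiyama bound every non-zero word has
weight within $(t-1)\sqrt q$ of $q/2$~\cite[Chapters 5 and 9]{MS77}. Consequently
\begin{equation}\label{eq:corr}
\E_s(-1)^{z_s+z'_s}\ge-\gamma\qquad\forall z,z'\in C,\qquad\text{with }\gamma=2t/\sqrt q\le2/t.
\end{equation}
Consider the channel $W$ that maps $z\in C$ to $(s,z_s)$ for uniformly random
$s$. To send one bit $i$, the sender uses a measurement $\{E(z|i)\}_z$ and the
receiver uses measurements $\{D(i|s,j)\}_i$. The success probability is the
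expectation of $\frac12\sum_{i,z}\E_s\,E(z|i)D(i|s,z_s)$.

\begin{theorem}\label{thm:channel}
For $\ell$ as in~\eqref{eq:level}, sending one bit over $W$ satisfies
\[
\sdp_1\le\frac{2+\sqrt2}4+\frac1t\qquad\text{and}\qquad\npa^+_\ell\ge1-\eps.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:agree} to $C_0=C$ and $C_1=C+\mathbf1$, where $\mathbf1$
is the all-ones word. Set $E(z|i):=P_{i,z+i\mathbf1}$ and $D(i|s,j):=Q_{s,j+i}$.
The objective is then an average of the left-hand sides of~\eqref{eq:agree}.

For $\sdp_1$, let $\mathbf v_{i,z}$ be the vector of $E(z|i)$ and let
$\mathbf b_{s,j}$ be the vector of $D(0|s,j)-D(1|s,j)$. Put
$\mathbf a_{i,s}:=\sum_z(-1)^{z_s}\mathbf v_{i,z}$. The objective equals
\[
\tfrac12+\tfrac18\,\E_s\langle\mathbf a_{0,s}-\mathbf a_{1,s},\mathbf b_{s,0}-\mathbf b_{s,1}\rangle .
\]
All the vectors $\mathbf a_{i,s},\mathbf b_{s,j}$ have norm at most one
by~\eqref{eq:povm}. The numbers $\langle\mathbf v_{0,z},\mathbf v_{1,z'}\rangle$
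form a probability distribution, so~\eqref{eq:corr} gives
$\E_s\langle\mathbf a_{0,s},\mathbf a_{1,s}\rangle\ge-\gamma$. Therefore
\begin{equation}\label{eq:channelbound}
\sdp_1\le\tfrac12+\tfrac14\sqrt{2+2\gamma},
\end{equation}
which implies the claim.
\end{proof}

For $t=1$ and $q=4$ the same construction gives the channel from the
introduction. There~\eqref{eq:corr} holds with $\gamma=1/3$,
and~\eqref{eq:channelbound} becomes $\frac12+\frac1{\sqrt6}$, the value found
numerically in~\cite{BFS16}.

\subsection{Randomness Extractors}

Identify $2tr$-bit strings with polynomials $z$ of degree less than $2t$ over
$\F_q$, and fix $m$ with $2\le2^m\le t$. For a seed $\sigma=(s,\alpha)\in\F_q^2$,
let $f_\sigma(z)$ be the first $m$ bits of $\alpha z(s)$ in a fixed basis of
$\F_q$ over $\F_2$. We take the min-entropy to be $k=tr$. The extractor program
of~\cite{BFS16} maximizes the expectation of
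\[
\E_\sigma\sum_{z,j}\big(\delta_{f_\sigma(z)=j}-2^{-m}\big)E_zD_{\sigma,j}
\quad\text{subject to}\quad0\le E_z\le2^{-k},\quad\sum_zE_z=1,\quad0\le D_{\sigma,j}\le1.
\]
The trivial upper bound on its quantum value is $1-2^{-m}$.

\begin{theorem}\label{thm:extractor}
For $\ell$ as in~\eqref{eq:level}, this extractor satisfies
\[
\sdp_1\le\sqrt2/t\qquad\text{and}\qquad\npa_\ell^+\ge1-2^{-m}-\eps.
\]
\end{theorem}

\begin{proof}
Take the pseudo-state from Section~\ref{sec:games} and set $E_z:=q^{-t}P_z$.
Let $D_{\sigma,j}$ be the indicator that the first $m$ bits of $\alpha b_s$
equal $j$. All constraints become non-negative multiples of projections. We have
$\sum_jD_{\sigma,j}=1$, and $D_{\sigma,f_\sigma(z)}-Q_{s,z(s)}$ is a projection
in $\cB_1$. So~\eqref{eq:agree} gives the second bound.

The first bound is the argument of~\cite{TSSR11} in vector form. Let
$\mathbf v_z$ be the vector of $E_z$, and set
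$\mathbf a_{\sigma,j}:=\sum_z(\delta_{f_\sigma(z)=j}-2^{-m})\mathbf v_z$.
By~\eqref{eq:sdp1}, the vectors of the $D_{\sigma,j}$ have norm at most one and
$\|\mathbf v_z\|^2\le2^{-k}\langle\mathbf v_z,\psi\rangle$. Distinct inputs
collide with probability at most $2^{-m}+(2t-1)/q$. Hence
\[
\E_\sigma\sum_j\|\mathbf a_{\sigma,j}\|^2
=\sum_{z,z'}\Big(\Pr_\sigma[f_\sigma(z)=f_\sigma(z')]-2^{-m}\Big)\langle\mathbf v_z,\mathbf v_{z'}\rangle
\le2^{-k}+\frac{2t-1}q\le\frac{2t}q .
\]
The objective is at most
$\E_\sigma\sum_j\|\mathbf a_{\sigma,j}\|\le\sqrt{2^{m+1}t/q}\le\sqrt2/t$.
\end{proof}

\appendix

\section{Pseudo-States from Sets of High Strength}\label{app:agree}

Here we prove Theorem~\ref{thm:agree}. The estimate of the boundary error
follows the pattern of the hybrid argument in quantum query
complexity~\cite{BBBV97}, with a progress measure in the spirit of compressed
oracles~\cite{Zha19}.

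\subsection{Functionals on the free product}

For $f:C_x\to\mathbb C$, write $P_x(f):=\sum_zf(z)P_{x,z}$, and let $\bar f$ be
the mean of $f$ over $C_x$. A \emph{reduced word} of length $r$ is a product
$P_{x_1}(f_1)\cdots P_{x_r}(f_r)$ with $x_i\neq x_{i+1}$ and $\bar f_i=0$. The
space $\cA_d$ is the direct sum of $\mathbb C1$ and the tensor products spanned
by the reduced words of length $1,\dots,d$. A functional on $\cA_d$ can thus be
specified by multilinear formulas on reduced words. We write $\|\cdot\|_d$ for
its norm with respect to the $C^*$-norm of $\cA$.

We use Boca's theorem~\cite{Boc91} in the following form. Given unital
completely positive (UCP) maps $\Phi_x:\mathbb C^{C_x}\to B(\mathcal H)$, there
is a UCP map $\Phi:\cA\to B(\mathcal H)$ that sends every reduced word to
$\Phi_{x_1}(f_1)\cdots\Phi_{x_r}(f_r)$. The next lemma is a bounded-degree
variant of the relation between Haagerup tensor products and free
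products~\cite{CES87}.

\begin{lemma}\label{lem:norm}
Let $\Psi_x:\mathbb C^{C_x}\to B(\mathcal H)$ be UCP and let $1\le r\le d$. Let
$\cE$ be the functional on $\cA_d$ that vanishes on $1$ and on reduced words of
length other than $r$, and that sends a reduced word of length $r$ to
\[
\langle\xi,\Psi_{x_1}(f_1)M_1\Psi_{x_2}(f_2)\cdots M_{r-1}\Psi_{x_r}(f_r)\eta\rangle .
\]
Then $\|\cE\|_d\le24^d\,\|\xi\|\,\|\eta\|\prod_i\|M_i\|$.
\end{lemma}

\begin{proof}
We may assume that $\xi$, $\eta$ and the $M_i$ have norm at most one. Put
$M_r:=1$. On $\mathcal H\otimes\mathbb C^{\{0,\dots,r\}}$ define
\[
\Psi'_x(f):=\tfrac14\sum_{i=1}^rK_i^*\Psi_x(f)K_i,\qquad K_i:=1\otimes\bra{i-1}+M_i\otimes\bra i.
\]
This map is completely positive with $\Psi'_x(1)\le1$. It is block tridiagonal,
and its $(i-1,i)$ block is $\frac14\Psi_x(f)M_i$. For $\tau\in[0,1]$ the maps
$f\mapsto\tau\Psi_x'(f)+\bar f\,(1-\tau\Psi'_x(1))$ are UCP, and Boca's theorem
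combines them into a UCP map $\Phi_\tau$. For $V\in\cA_d$, the function
\[
\tau\mapsto\big\langle\xi\otimes\ket0,\,\Phi_\tau(V)\,\eta\otimes\ket r\big\rangle
\]
is a polynomial of degree at most $d$, bounded by $\|V\|$ on $[0,1]$. Only words
of length $r$ contribute to its coefficient of $\tau^r$, and only through the
path $0,1,\dots,r$. This coefficient is therefore $4^{-r}\cE(V)$. By Bernstein's
growth inequality the polynomial is bounded by $(3+\sqrt8)^d\|V\|\le6^d\|V\|$ on
the unit circle, and the same bound follows for its coefficients.
\end{proof}

\subsection{An almost covariant strategy}

Set
\[
\mu:=\eps/4,\quad d:=2\ell,\quad L:=\lfloor t/8\rfloor,\quad J:=\lceil1/\mu\rceil,\quad
\kappa:=10\mu^{-1}\ln(L/\mu),\quad\lambda:=1/(2\kappa).
\]
For large $c_0$ we have $\ell\le L$, $J\le\mu L/2$ and $\kappa\ge1$. Let
$G:=\F_q^n$, with Hamming weight $|g|$ and balls $B_R:=\{g:|g|\le R\}$. Write
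$\chi_u(z):=\chi(\sum_su_sz_s)$ for a fixed non-trivial additive character
$\chi$ of $\F_q$. The $\chi_u$ with $|u|\le d$ form a basis of $\cB_d$.

Let $R_x(f)$ be the operator on $\ell_2(G)$ with entries
\[
\bra gR_x(f)\ket h:=\E_{z\in C_x}f(z)\chi_{h-g}(z).
\]
It commutes with translations and is positive semidefinite for $f\ge0$. Because
$C_x$ has strength $t\ge8L$, the compression of $R_x$ to $\ell_2(B_{4L})$ is
unital, hence UCP.

We work on $\mathcal H:=\ell_2(G)\otimes\ell_2(G\times\mathbb Z)$ with basis
$\ket{g,c,\rho}$, where $c$ and $\rho$ are the centre and the radius of the soft
ball. The operators $R_x(f)$ act on the first factor. Let $\phi$ be the diagonal
operator with entries
\[
\exp\big(-\tfrac\mu2e^{\kappa y}\big),\qquad y:=\frac{|g-c|-\rho}{5L}.
\]
For $S\subseteq B_{4L}$ put $D_S:=1_{g\in S}\,\phi$. The maps
\[
\Phi^S_x(f):=D_SR_x(f)D_S+\bar f\,(1-D_S^2)
\]
are UCP. Let $\Phi^S$ be the map given by Boca's theorem. The unitaries
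$T_u\ket{g,c,\rho}:=\ket{g+u,c+u,\rho}$ commute with $\phi$ and with $R_x(f)$.
Hence $T_u^*\Phi^S(\cdot)T_u=\Phi^{S-u}$ whenever $S$ and $S-u$ lie in $B_{4L}$.

Let $\beta$ be the product distribution on $G$ in which each coordinate is set
to $0$ with probability $\mu$ and is uniform on $\F_q$ otherwise. From now on
$S:=B_{3L}$. Define the unit vector $\Omega$ and the functionals $\varphi_{u,v}$ by
\[
\Omega:=\sum_{c\in G}\sum_{j=1}^J\sqrt{\beta(c)/J}\;\ket{0,c,|c|+j},\qquad
\varphi_{u,v}(V):=\langle T_u\Omega,\Phi^S(V)T_v\Omega\rangle .
\]
Complete positivity gives
\begin{equation}\label{eq:cp}
\sum_{u,v}\varphi_{u,v}(F_u^*F_v)\ge0\qquad\forall F_u\in\cA.
\end{equation}
To obtain a pseudo-state we need $\varphi_{u,v}$ to depend only on $v-u$. This
holds up to a small error.

\begin{lemma}\label{lem:cov}
For $|u|,|v|\le\ell$ we have
\[
\|\varphi_{u,v}-\varphi_{0,v-u}\|_d\le\delta:=2d^2(192\kappa)^d\exp\Big(-\frac{\mu^2L}{256\kappa}\Big).
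\]
\end{lemma}

\begin{proof}
Put $S':=S-u$, so that
$\varphi_{u,v}=\langle\Omega,\Phi^{S'}(\cdot)T_{v-u}\Omega\rangle$. Both $S$ and
$S'$ contain $B_{2L}$ and lie in $B_{4L}$. The vectors $\xi:=\phi\Omega$ and
$\eta:=\phi T_{v-u}\Omega$ are supported on $g\in B_{2L}$. The two functionals
therefore agree on words of length at most one. On a reduced word of length
$r\ge2$, with $R_i:=R_{x_i}(f_i)$ and $\Delta:=D_{S'}^2-D_S^2$, their difference is
\begin{equation}\label{eq:hybrid}
\sum_{i=1}^{r-1}\big\langle\xi,R_1D_S^2\cdots D_S^2R_i\,\Delta\,R_{i+1}D_{S'}^2\cdots D_{S'}^2R_r\eta\big\rangle .
\end{equation}

We may compress all operators in~\eqref{eq:hybrid} to $g\in B_{4L}$. They all
preserve $j=\rho-|c|$, and $\xi$ is supported on $j\in[J]$, so we may also
project $\eta$ to this range. In the coordinates $(g,c,j)$ the space becomes
$\ell_2(B_{4L})\otimes L^2(\beta)\otimes\mathbb C^J$, where $F\in L^2(\beta)$
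stands for $\sum_c\sqrt{\beta(c)}F(c)\ket c$. Moreover,
\[
y=\frac{X_g(c)-j}{5L}\in[-1,1],\qquad
X_g:=\sum_{s:\,g_s\ne0}X_{g,s},\qquad X_{g,s}:=1[c_s=0]-1[c_s=g_s],
\]
and each $X_{g,s}$ has mean $\mu$. On $L^2(\beta)$ let $\E_s$ be the operator
that averages out the coordinate $c_s$. Define the degree operator
$\cN:=\sum_s(1-\E_s)$ and the weight $\Theta:=e^{\lambda\cN}$. We claim that
\begin{equation}\label{eq:weights}
\|\Theta^{-1}D_S^2\Theta\|\le8\kappa\qquad\text{and}\qquad
\|\Theta^{-1}\Delta\|\le2\exp\Big(-\frac{\mu^2L}{256\kappa}\Big).
\end{equation}
The weight commutes with the $R_i$, and $\Theta\xi=\xi$ because $\xi$ is
constant as a function of $c$. So the $i$-th term of~\eqref{eq:hybrid} is
unchanged if we replace every $D_S^2$ to the left of $\Delta$ by
$\Theta^{-1}D_S^2\Theta$, and $\Delta$ by $\Theta^{-1}\Delta$. There are at most
$d^2$ pairs $(r,i)$, and the result follows from Lemma~\ref{lem:norm}
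and~\eqref{eq:weights}. It remains to prove~\eqref{eq:weights}, which we do for
each fixed $g$ and $j$.

\emph{First bound.} The entire function $\exp(-\mu e^{\kappa y})$ has modulus at
most one for $|\mathrm{Im}\,y|\le\pi/(2\kappa)$. This strip contains the
Bernstein ellipse with parameter $e^{2\lambda}$, as
$\sinh(1/\kappa)\le\pi/(2\kappa)$. Its expansion $\sum_k\alpha_k\mathsf T_k(y)$
in Chebyshev polynomials thus has
$|\alpha_k|\le2e^{-2\lambda k}$~\cite[Theorem 8.1]{Tre13}. Since $y$ has degree
one in $c$, multiplication by $\mathsf T_k(y)$ is a self-adjoint contraction that
changes $\cN$ by at most $k$. Hence
$\zeta\mapsto\zeta^k\zeta^{\cN}\mathsf T_k(y)\zeta^{-\cN}$ is a polynomial of
norm at most one on the unit circle. The maximum principle at
$\zeta=e^{-\lambda}$ gives $\|\Theta^{-1}\mathsf T_k(y)\Theta\|\le e^{\lambda k}$.
Summing over $k$ gives the bound $2/(1-e^{-\lambda})\le4/\lambda=8\kappa$.

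\emph{Second bound.} The operator $\Delta$ vanishes unless $|g|>2L$, and for
each such $g$ it equals $0$ or $\pm\phi^2$. Let $I$ be the indicator of the event
$X_g<\mu|g|/2$. Outside this event $y\ge\mu/10$, and so $\phi^2\le e^{-L}$ by the
choice of $\kappa$. Thus $\|\Theta^{-1}\Delta\|\le e^{-L}+\|I\Theta^{-1}\|$. With
$\theta:=\mu\lambda/32$ and $Z_s:=\mu-X_{g,s}$ we have
\[
I\le\prod_{s:\,g_s\neq0}e^{-\theta\mu/2}e^{\theta Z_s}.
\]
Both this product and $\Theta$ are tensor products over the coordinates, so it
suffices to consider one coordinate. There $\Theta^{-1}$ maps a unit vector to
$a+F$, where $a$ is a constant, $F$ has mean zero and
$|a|^2+e^{2\lambda}\|F\|^2=1$. We have $\E Z_s=0$, $|Z_s|\le2$ and
$e^{\theta Z_s}\le1+\theta Z_s+4\theta^2$. Using also $2\theta\le\lambda\le1$,
\begin{align*}
\E\,e^{\theta Z_s}|a+F|^2
&\le1-2\lambda\|F\|^2+4\theta^2+\theta\big(4\|F\|+2\|F\|^2\big)\\
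&\le1+4\theta^2+4\theta^2/\lambda\le e^{8\theta^2/\lambda}.
\end{align*}
Since $8\theta^2/\lambda-\theta\mu/2=-\mu^2\lambda/128$, we get
$\|I\Theta^{-1}\|^2\le e^{-\mu^2\lambda|g|/128}$. For $|g|>2L$ this gives
$\|I\Theta^{-1}\|\le e^{-\mu^2L/(256\kappa)}$, which proves~\eqref{eq:weights}.
\end{proof}

\subsection{Removing the error}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
Let $\mathcal L:=\ln(nq/\mu)$. Since $L\le n$ we have
$\kappa\le10\mathcal L/\mu$, and therefore
\[
\ln\big((nq)^{2\ell}\delta/\mu\big)\le O(\ell\mathcal L)-\frac{\mu^3L}{2560\,\mathcal L}.
\]
For $c_0$ large enough this yields $(nq)^{2\ell}\delta\le\mu$.

For $|w|\le2\ell$ set $\Lambda_w:=\frac12(\varphi_{0,w}+\varphi_{-w,0})$. We
have $\varphi_{u,v}(V^*)=\overline{\varphi_{v,u}(V)}$, and hence
$\Lambda_{-w}(V^*)=\overline{\Lambda_w(V)}$. By Lemma~\ref{lem:cov} and its
adjoint, $\cE_{u,v}:=\varphi_{u,v}-\Lambda_{v-u}$ satisfies
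$\|\cE_{u,v}\|_d\le\delta$ for $|u|,|v|\le\ell$.

Extend $\cE_{u,v}$ from $\cA_d$ to $\cA$ by the Hahn--Banach theorem. As a
bounded functional on a $C^*$-algebra, the extension has the form
$\langle\xi,\varpi(\cdot)\eta\rangle$ for a representation $\varpi$ and vectors
with $\|\xi\|^2=\|\eta\|^2\le\delta$. Let $\nu_{u,v}$ be the average of the
positive functionals defined by $\xi$ and by $\eta$. Then $\nu_{u,v}(1)\le\delta$,
and for $F,F'\in\cA_\ell$,
\[
|\cE_{u,v}(F^*F')|\le\tfrac12\|\varpi(F)\xi\|^2+\tfrac12\|\varpi(F')\eta\|^2 .
\]
Summing over $u,v\in B_\ell$, the positive functional $\nu:=\sum_{u,v}\nu_{u,v}$ satisfies
\begin{equation}\label{eq:noise}
\sum_{u,v}|\cE_{u,v}(F_u^*F_v)|\le\sum_u\nu(F_u^*F_u)\qquad\forall F_u\in\cA_\ell.
\end{equation}
Also $\nu(1)\le\mu$, since $|B_\ell|\le(nq)^\ell$. Now define
\[
\Lambda(V\otimes\chi_w):=\frac{\Lambda_w(V)+1[w=0]\,\nu(V)}{1+\nu(1)}.
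\]
This functional is Hermitian and normalized. For
$F=\sum_{|u|\le\ell}F_u\otimes\chi_u$ with $F_u\in\cA_\ell$, we have
$F^*F=\sum_{u,v}F_u^*F_v\otimes\chi_{v-u}$. So $\Lambda(F^*F)\ge0$
by~\eqref{eq:cp} and~\eqref{eq:noise}, and $\Lambda$ is a level-$\ell$
pseudo-state.

To evaluate it, write
\[
\sum_{z\in C_x}P_{x,z}\otimes Q_{s,z_s}=\frac1q\sum_{v\in\F_qe_s}P_x(\chi_{-v})\otimes\chi_v .
\]
The term $v=0$ has value one. For $v\neq0$, the function $\chi_{-v}$ has mean
zero on $C_x$ and $\bra0R_x(\chi_{-v})\ket v=1$. On the supports of $\Omega$ and
$T_v\Omega$ we have $y<0$, hence $\phi\ge e^{-\mu/2}$. For each $c$, the two
ranges of $\rho$ share at least $J-1$ values. Thus
\[
\varphi_{0,v}\big(P_x(\chi_{-v})\big)\ge e^{-\mu}\Big(1-\frac1J\Big)\sum_c\sqrt{\beta(c)\beta(c-v)}\ge(1-\mu)^3 .
\]
Taking adjoints gives the same bound for $\varphi_{-v,0}(P_x(\chi_{-v}))$. The
left-hand side of~\eqref{eq:agree} is therefore at least
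$(1-\mu)^3/(1+\mu)\ge1-4\mu=1-\eps$.
\end{proof}

\section{The Lower Bound for General Polytopes}\label{app:polytope}

Here we complete the proof of Theorem~\ref{thm:polytope}. We construct a random
point $U=(a,p,b,p')$ whose Gaussian part violates~\eqref{eq:polytope}. Rare
large jumps hide the violation from squares of low degree. As in~\cite{BS23},
the degree enters through Markov's inequality.

Below, coordinates that are not mentioned are zero. Let $u_0$ have
$p_0=p_0'=1$. Let $v_i$ have $(a,b)=(e_i,He_i)$, and let
$v_i':=\sum_jH_{ij}v_j$, which has $(a,b)=(He_i,e_i)$. Define $4n$ jump
directions:
\[
\xi_i^\pm:=\pm\tfrac12v_i+(p_i=p_0'=1),\qquad\xi_i'^\pm:=\pm\tfrac12v_i'+(p_i'=p_0=1).
\]
They satisfy the homogeneous constraints of both parties, that is, all
constraints except $\bar p\le1$ and $\bar p'\le1$. They also have
$\bar p=\bar p'=1$. Let $\nu$ be the measure of total mass $4$ that spreads mass
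$1/n$ uniformly over the segment $\{\tau\xi:0\le\tau\le1\}$ for each direction
$\xi$. Let $\Pi$ be a Poisson process with intensity $\nu$, let $\gamma_i$ be
independent standard Gaussians, and set
\[
U:=u_0+\sigma\sum_i\gamma_iv_i+\sum_{\xi\in\Pi}\xi,\qquad\sigma^2:=\frac{n^{-3/4}}{100\,\ell^4}.
\]
Polynomials inside an expectation are evaluated at $U$. For a linear function
$g$ and a polynomial $G$, Gaussian integration by parts and the Mecke formula give
\begin{equation}\label{eq:ibp}
\E[gG]=\E[\cD_gG],\qquad\cD_gG:=g(u_0)G+\partial_{w_g}G+\cJ_gG,\qquad
\cJ_gG:=\int g(\xi)G(\cdot+\xi)\,d\nu(\xi),
\end{equation}
where $w_g:=\sigma^2\sum_ig(v_i)v_i$. We have $w_g=\pm\sigma^2v_i$ for
$g=g_i^\pm$ and $w_g=\pm\sigma^2v_i'$ for $g=k_i^\pm$. For the other homogeneous
constraints, $w_g=0$. Let $\mathsf S$ be the cone of sums of squares of real
polynomials of degree at most $\ell$.

\begin{lemma}\label{lem:sos}
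For every homogeneous constraint $g$ and every $G\in\mathsf S$, both $\cJ_gG$
and $\cD_gG-\frac12g(u_0)G-\frac12\cJ_gG$ belong to $\mathsf S$.
\end{lemma}

\begin{proof}
Let $G=f^2$. At a point $u$, each of the two polynomials equals $Q(f(u+\cdot))$
for a fixed quadratic form $Q$ on polynomials of degree at most $\ell$. If $Q$ is
positive semidefinite, it is a sum of squares of linear functionals. Each of
these maps $f(u+\cdot)$ to a polynomial in $u$ of degree at most $\ell$. So it
suffices to check positivity of $Q$. This is clear for $\cJ_g$, and also for the
second polynomial when $w_g=0$.

By symmetry it remains to consider $g=g_i^\pm$, for which
\[
Q(h)=\tfrac12n^{-1/2}h(0)^2\pm2\sigma^2h(0)\,\partial_{v_i}h(0)+\tfrac12\int gh^2\,d\nu .
\]
A univariate polynomial $h_1$ of degree at most $\ell$ satisfies
$\|h_1'\|_\infty\le2\ell^2\|h_1\|_\infty$ on $[0,1]$ by Markov's inequality.
Hence $|h_1|\ge\|h_1\|_\infty/2$ on a subinterval of length $1/(4\ell^2)$, and so
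$h_1'(0)^2\le512\,\ell^8\int_0^1\tau h_1(\tau)^2d\tau$. We apply this along
$\xi_i^+$ and $\xi_i^-$. Since $g\ge\frac12$ at both of them and
$v_i=\xi_i^+-\xi_i^-$, we get
\[
\int gh^2\,d\nu\ge\frac{(\partial_{v_i}h(0))^2}{2048\,n\,\ell^8}.
\]
Thus $Q\ge0$, because $2\sigma^2\le(2048\,n^{3/2}\ell^8)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of the NPA bound in Theorem~\ref{thm:polytope}]
Let $G\in\mathsf S$, and let $g$ and $k$ be homogeneous constraints of Alice and
Bob, respectively. Lemma~\ref{lem:sos} and~\eqref{eq:ibp} give
$\cD_gG\in\mathsf S$ and $\E[gG]\ge\frac12g(u_0)\E[G]\ge0$, and likewise for $k$.
For any affine function $h$ with linear part $h_0$, equation~\eqref{eq:ibp} also gives
\begin{equation}\label{eq:mixed}
\E[ghG]=\E[h\,\cD_gG]+h_0(w_g)\E[G]+\E\int g(\xi)h_0(\xi)G(U+\xi)\,d\nu(\xi).
\end{equation}
Take $h=k$. The last term is non-negative and the first is at least
$\frac14g(u_0)k(u_0)\E[G]$. The coefficient $k(w_g)$ vanishes unless $g$ is some
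$g_i^\pm$ and $k$ is some $k_j^\pm$. In that case
$|k(w_g)|=\sigma^2n^{-1/2}\le\frac1{4n}=\frac14g(u_0)k(u_0)$. Hence $\E[gkG]\ge0$.

Next we treat the inhomogeneous constraints. We have
$\bar p(U)=\bar p'(U)\le1+|\Pi|$. Write $\nabla_\xi f:=f(\cdot+\xi)-f$.
Conditionally on the Gaussians, the Fock space identity for Poisson
processes~\cite{LP11} reads
\[
\E f^2=\sum_{j\ge0}\frac1{j!}\int\big(\E\,\nabla_{\xi_1}\cdots\nabla_{\xi_j}f\big)^2d\nu^{j}.
\]
If $\deg f\le\ell$, the terms with $j>\ell$ vanish. Applying the identity also to
$\nabla_\xi f$ then shows that $\int\E(\nabla_\xi f)^2d\nu\le\ell\,\E f^2$. By
the Mecke formula and the triangle inequality,
\[
\E\big[|\Pi|f^2\big]=\int\E f(U+\xi)^2d\nu(\xi)\le(2+\sqrt\ell)^2\,\E f^2\le9\ell\,\E f^2 .
\]
With $R:=12\ell$ we conclude that $\E[(R-\bar p)G]=\E[(R-\bar p')G]\ge2\E[G]$ for
all $G\in\mathsf S$. Now take $h=R-\bar p'$ in~\eqref{eq:mixed}. We have
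$\bar p'(w_g)=0$, and $\bar p'\le1$ on the support of $\nu$. Therefore
\[
\E[g(R-\bar p')G]\ge2\E[\cD_gG]-\E[\cJ_gG]\ge0
\]
by Lemma~\ref{lem:sos}. Symmetrically, $\E[k(R-\bar p)G]\ge0$. Finally,
$(R-\bar p)(R-\bar p')$ is non-negative at $U$.

It follows that $\Lambda(F):=\E\,F(U/R)$, with all variables commuting, is
feasible for $\npa_\ell^+$. Since $b=Ha$ holds at $U$, its value is
\[
\frac{\E\|a(U)\|^2}{R^2}\ge\frac{n\sigma^2}{R^2}=\frac{n^{1/4}}{14400\,\ell^6}.\qedhere
\]
\end{proof}

\end{document}
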